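# Theorems on Random Positive Data: A Necessary and Sufficient Condition for Robust Uniqueness of NMF with I.I.D. Factors

Claude

*Autonomous unpublished manuscript*

We study the nonnegative factorizations of $R=WH$ when the $n\times r$ and $r\times m$ factors have independent entries from two fixed subexponential laws and $r$ is large. Call the ratio between the mean and the essential supremum of a law its saturation. Suppose that both laws reach down to zero, that their saturations sum to less than one, and that $n/r$ and $m/r$ are large. Then every nonnegative factorization with a small constant relative error and a small proportion of surplus components approximates almost all the true components. If the condition on the laws fails, no sample size excludes a wrong factorization with vanishing relative error. When it holds and both laws have an atom at zero, $O(r)$ rows and columns give exact uniqueness. For exponential entries and $n=m$ between a constant times $r$ and a fixed power of $r$, the worst total error of an exact factorization with $r$ components is $r^2/n$ up to logarithmic factors. These statements hold with high probability and concern identifiability, not algorithms.

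## 1. Introduction

Nonnegative matrix factorization (NMF) [1] describes data by a product

$$R=WH,\qquad W\in\mathbb R_+^{n\times r},\quad H\in\mathbb R_+^{r\times m}. \tag{1}$$

The columns of $W$ are usually read as the parts of whatever produced the data. Nonnegativity justifies that reading only if every other pair that explains the data has nearly the same parts. In applications the fit is inexact and $r$ is only roughly known. The competitors therefore include approximate factorizations and factorizations with too many components.

Donoho and Stodden [2] obtained uniqueness from separability and a pattern of zeros. Plumbley [3] showed the importance, for nonnegative independent component analysis, of sources that are grounded, meaning that they take arbitrarily small values. Laurberg et al. [4] connected these ideas. Their Theorem 6 says that a unique NMF is stable under sufficiently small noise. Their Theorem 7 says that suitable random factors become approximately unique in sufficiently large samples.

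Neither theorem is quantitative, and both keep the inner dimension equal to $r$. Example 1 of [4] shows that beyond the rank, two factorizations need not even be related by a change of basis. The sampling argument also waits for nearly pure columns. For the exponential entries in Example 6 of [4], a column has an entry exceeding the sum of the others with probability only $r2^{1-r}$.

The standard sufficient condition today is that both factors are sufficiently scattered [5, 6]. Ibrahim et al. [7] gave sample bounds for an approximate form of it. Krone and Kubjas [8] studied local uniqueness through rigidity, and Wang and Yuan [9] gave an exact decision procedure that is polynomial for a fixed number of components. Noise bounds are known under separability [10], for an alternating algorithm with a warm start [11], for archetypal estimation [12], and for minimum-volume NMF [13]. Those bounds concern a selected solution with a known number of components.

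This paper treats all nonnegative solutions at once, for factors with i.i.d. subexponential entries. Let $X$ and $Y$ denote entries of $W$ and $H$. The deciding condition is

$$X\text{ and }Y\text{ are grounded},\qquad \frac{\mathbb EX}{\operatorname{ess\,sup}X}+\frac{\mathbb EY}{\operatorname{ess\,sup}Y}<1. \tag{2}$$

The main result, Theorem 4, says that (2) is necessary and sufficient, for large $r$, for a small constant relative error to force approximate recovery of almost all components. Sufficiency needs only $O(r)$ rows and columns and allows the rank to be overestimated by a small constant proportion. For inner dimension $r$, Theorems 2 and 3 give explicit upper and lower bounds on the error. For exponential entries they reveal two scales: order $r$ samples determine most components, but about $r^2$ are needed to determine all of them.

Section 2 fixes the model and the tools. Section 3 proves a deterministic criterion, and Section 4 relates it to (2). Section 5 treats inner dimension $r$, and Section 6 proves the main theorem. Sections 7 and 8 contain a discussion and the conclusion. Three technical proofs are in the Appendix.

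## 2. Fundamentals

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the absolute entries. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $e_j$ is a standard basis vector. The positive and negative parts of $q$ are $q_+$ and $q_-$. The pseudoinverse of $A$ is $A^\dagger$, and $w_j$ is column $j$ of $W$.

**Definition 1.** In the *random model*, $X$ and $Y$ are fixed, nonnegative and nonconstant, with $\mathbb Ee^{cX},\mathbb Ee^{cY}<\infty$ for some $c>0$. They are scaled to have mean one. The entries of $W$ and $H$ are mutually independent copies of $X$ and $Y$, respectively.

Put $a=\operatorname{ess\,sup}X$, $b=\operatorname{ess\,sup}Y$ and $\sigma^2=\operatorname{Var}X$. The inequality in (2) reads $1/a+1/b<1$, where $1/\infty=0$. Let $\Xi=J-W$, and let $\xi$ be distributed as a row of $\Xi$. Statements about $W$ also apply to $H^T$.

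The positive constants $c,C$ may change from line to line. They may depend on the two laws, but not on $n,m,r$. "With high probability" (w.h.p.) means with probability tending to one as $r\to\infty$, uniformly over the permitted sizes.

**Definition 2.** Let $(W',H')$ be a nonnegative pair of inner dimension $r'$, and pad the shorter of the two factorizations with zero components. The *error* is

$$\Delta(W',H')=\inf_D\Big(\frac{\|W-W'D\|_1}{n}+\frac{\|H-D^{-1}H'\|_1}{m}\Big), \tag{3}$$

where $D$ ranges over positively scaled permutation matrices.

This is the error function of [4] with a normalized $\ell_1$ norm. A missed component contributes about a constant, and the zero estimate has $\Delta\approx2r$.

We use the following known results.

- **(T1)** For $n\ge r$, w.h.p. $\|\Xi\|\le C\sqrt n$ [14].
- **(T2)** Let $\zeta>0$ and $N\ge C_\zeta r$. With probability at least $1-2e^{-c\zeta^2N}$, the frequency of every half-space among $N$ i.i.d. points of $\mathbb R^r$ is within $\zeta$ of its probability (Vapnik–Chervonenkis; see [15]).
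- **(T3)** A convex $\Lambda$-Lipschitz function of independent variables in $[0,M]$ deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2/(\Lambda M)^2}$ [16].
- **(T4)** A family of $N$ real polynomials of degree at most two in $v\le N$ variables has at most $(CN/v)^v$ sign patterns in $\{-,0,+\}^N$ [17, 18].
- **(T5)** For $u\ge1$, a linear combination of independent copies of $X-1$ with coefficient vector $z$ exceeds $Cu\|z\|$ in modulus with probability at most $2e^{-u}$ [15]. An $n\times\ell$ matrix, $\ell\le n$, with independent centered entries of modulus at most one and variance at most $\pi$ has norm at most $C(\sqrt{n\pi\log n}+\log n)$ with probability at least $1-1/n$ [19].

## 3. Dual Cones and a Trace Identity

**Definition 3.** Let $d(q)$ be the distance from $q\in\mathbb R^r$ to the union of the nonnegative coordinate half-axes. For $\alpha,\kappa>0$, put

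$$\varphi_\alpha(q)=\big(\|q_+\|^2+\alpha^2\|q_-\|^2\big)^{1/2},\qquad f_{\alpha,\tau}(q)=(1-\tau)\varphi_\alpha(q)+\kappa\,d(q).$$

The Cauchy–Schwarz inequality gives

$$p^Tq\le p_+^Tq_++p_-^Tq_-\le\varphi_\alpha(q)\,\varphi_{1/\alpha}(p). \tag{4}$$

In this section, constants depend only on $\alpha$ and $\kappa$.

**Lemma 1.** *Let $0\le\tau\le1/2$ and $p^Tq\ge1$. Suppose that $s\ge f_{\alpha,\tau}(q)$ and $s\ge f_{1/\alpha,\tau}(p)$. Then $g=s-1+\tau$ is nonnegative, and $\|q-e_l\|+\|p-e_l\|\le Cg$ for some $l$.*

*Proof.* Put $x=\varphi_\alpha(q)$ and $y=\varphi_{1/\alpha}(p)$. By (4), $xy\ge1$, so $x+y\ge2$. Adding the two hypotheses gives $\kappa(d(q)+d(p))\le2g$. They also give $x,y\le1+2g$, and then $xy\ge1$ gives $x,y\ge1-2g$.

Let $\lambda e_l$ be the point of the half-axes nearest to $q$. Since $\varphi_\alpha$ is Lipschitz, $|\lambda-x|\le Cg$, and hence $\|q-e_l\|\le Cg$. Likewise $\|p-e_{l'}\|\le Cg$ for some $l'$. If $l'\ne l$, then $1\le p^Tq\le2Cg+C^2g^2$. In that case $g\ge c$, and replacing $l'$ by $l$ only changes the constant. □

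**Theorem 1.** *Let $Q$ be invertible, with columns $q_j$, and let $p_j^T$ be the rows of $Q^{-1}$. Suppose that*

$$\mathbf 1^Tq_j\ge f_{\alpha,\tau_j}(q_j),\qquad \mathbf 1^Tp_j\ge f_{1/\alpha,\tau_j}(p_j),\qquad 0\le\tau_j\le\tfrac12 .$$

*Then the columns of $Q$ can be positively scaled and permuted so that $\mathbf 1^Tq_j=\mathbf 1^Tp_j=s_j$ and*

$$\sum_j\big(\|q_j-e_j\|+\|p_j-e_j\|+|s_j-1|\big)\le C\sum_j\tau_j. \tag{5}$$

*Proof.* The coordinate sums are positive and the hypotheses are homogeneous, so a scaling makes the two sums equal. Then

$$\sum_js_j^2=\operatorname{tr}(Q^{-1}JQ)=\operatorname{tr}J=r. \tag{6}$$

Thus $\sum_js_j\le r$, and the nonnegative numbers $g_j=s_j-1+\tau_j$ have sum at most $\sum_j\tau_j$.

Lemma 1 assigns an index $l(j)$ to each $j$. Among the $j$ with $Cg_j<1/3$, these indices are distinct, since $l(j)=l(k)$ with $j\ne k$ would give $p_j^Tq_k>0$. Extend this partial assignment to a permutation. Reassigning any other $j$ costs at most $2\sqrt2\le C'g_j$. Finally, $|s_j-1|\le g_j+\tau_j$. □

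**Definition 4.** A nonnegative $W$ is *$\alpha$-scattered* if $\mathbf 1^Tq>\varphi_\alpha(q)$ whenever $Wq\ge0$ and $d(q)>0$.

**Corollary 1.** *If $W$ is $\alpha$-scattered and $H^T$ is $1/\alpha$-scattered, then the NMF of $WH$ with inner dimension $r$ is unique.*

*Proof.* If $Wq=0$ and $q\ne0$, then both $q$ and $-q$ have positive sum, which is impossible. So $W$ has rank $r$, and so has $H$. Every other NMF therefore has the form $(WQ,Q^{-1}H)$. For this $Q$, Theorem 1 applies with all $\tau_j=0$ and some $\kappa>0$. □

The case $\alpha=1$ is the theorem of Huang, Sidiropoulos and Swami [5]. Other values let one factor compensate for the other. Linear functionals on admissible rank-one terms, such as the one behind (6), are also used to exclude factorizations; see [20, Proposition 3.5]. Here the functional measures how far a factorization can move.

## 4. Conditions on the Distributions

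The next lemma is related to results on bodies contained in random polytopes [21]. What matters here is the exact constant near the coordinate axes. The proof is in the Appendix.

**Lemma 2.** (a) *For every $q$, $\Pr(\xi^Tq\ge c\|q\|)\ge c$. If $n\ge Cr$, then w.h.p., for all $y\in\mathbb R$ and all $q$,*

$$c(|y|+\|q\|)\le\frac{\|y\mathbf 1-\Xi q\|_1}{n}\le\frac{\|y\mathbf 1-\Xi q\|}{\sqrt n}\le C(|y|+\|q\|). \tag{7}$$

(b) *Let $X$ be grounded and fix $0<\alpha<a-1$. There are $\kappa,C>0$ such that, for $0\le\tau\le1$ and $\pi=\Pr(X\le\tau)$, each set*

$$\{\xi:\ \xi^Tq\ge f_{\alpha,\tau}(q)\}$$

*has probability at least $\kappa\pi$. If $n\pi\ge Cr$, then w.h.p. all these sets contain at least $\kappa\pi n$ rows of $\Xi$.*

Taking $y=\mathbf 1^Tq$ in (7) gives $\|W^\dagger\|\le C/\sqrt n$, and similarly $\|H^\dagger\|\le C/\sqrt m$.

The inequality in (2) says exactly that some $\alpha>0$ satisfies $\alpha<a-1$ and $1/\alpha<b-1$. Whenever (2) is assumed, we fix such an $\alpha$ and a $\kappa$ that serves both factors.

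*Example 1.* Suppose that $1/a+1/b>1$, and choose $x<1$ with $x/a+x/b=1$. Then

$$Q=\frac{a}{xr}J-I,\qquad Q^{-1}=\frac{b}{xr}J-I. \tag{8}$$

Both $WQ$ and $Q^{-1}H$ are nonnegative if every row of $W$ and every column of $H$ has mean at least $x$. By Hoeffding's inequality, this holds w.h.p. whenever $\max(n,m)\le e^{cr}$. The resulting exact NMF replaces each part by its photographic negative. For $r=3$ and $a=b$, (8) is the matrix in Example 3 of [4].

## 5. Uniqueness at Inner Dimension $r$

**Theorem 2.** *Assume the random model and (2). Let $0\le\tau\le1/4$, put $\pi=\min\{\Pr(X\le\tau),\Pr(Y\le\tau)\}$, and suppose that $\pi\min(n,m)\ge Cr$. Then w.h.p. every nonnegative pair of inner dimension $r$ with*

$$\nu:=\frac{\|W'H'-R\|_F}{\sqrt{nm}}\le c\sqrt\pi$$

*satisfies*

$$\Delta(W',H')\le C\big(r\tau+\nu\sqrt{r/\pi}\big). \tag{9}$$

*In particular, if both laws also have an atom at zero, then w.h.p. the NMF is unique once $\min(n,m)\ge Cr$.*

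*Proof.* Use hats for the left factors divided by $\sqrt n$ and the right factors divided by $\sqrt m$. By Lemma 2(b), at least $\kappa\pi n$ entries of $Wq$ are at most $\mathbf 1^Tq-f_{\alpha,\tau}(q)$. Hence, for all $q$,

$$\mathbf 1^Tq\ge f_{\alpha,\tau}(q)-(\kappa\pi)^{-1/2}\|(\hat Wq)_-\|. \tag{10}$$

The same holds for $H^T$ with $1/\alpha$.

Put $N=\hat W'\hat H'-\hat W\hat H$ and

$$A=I+\hat W^\dagger N\hat H^\dagger=(\hat W^\dagger\hat W')(\hat H'\hat H^\dagger).$$

For small $\nu$, we have $\|A^{-1}\|\le2$. With $Q=(\hat H'\hat H^\dagger)^{-1}$, direct multiplication gives

$$\hat W'=(\hat W+E)Q,\qquad \hat H'=Q^{-1}(\hat H+F),$$

where $E=N\hat H^\dagger$ and $F=A^{-1}\hat W^\dagger N(I-\hat H^\dagger\hat H)$. Both $E$ and $F$ have Frobenius norm at most $C\nu$.

Nonnegativity gives $\|(\hat Wq_j)_-\|\le\|Eq_j\|$, and likewise for $p_j$. By (10), Theorem 1 applies with the scale-invariant numbers

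$$\tau_j=\tau+C\pi^{-1/2}\Big(\frac{\|Eq_j\|}{\|q_j\|}+\frac{\|F^Tp_j\|}{\|p_j\|}\Big)\le\frac12 .$$

Let $\rho$ be the left side of (5). We have $\big\|q_j/\|q_j\|-e_j\big\|\le2\|q_j-e_j\|$ and $\sum_j\|Ee_j\|\le\sqrt r\|E\|_F$, with the same bounds for $p_j$ and $F^T$. Therefore

$$\rho\le Cr\tau+C\pi^{-1/2}\nu(\sqrt r+\rho).$$

The term containing $\rho$ on the right can be absorbed, because $\nu\le c\sqrt\pi$. By (7), column $j$ of $\hat W'-\hat W$ has norm at most $C(\|q_j-e_j\|+|s_j-1|)+\|Ee_j\|$. Summing these bounds and those for $H$ proves (9). □

*Example 2.* Let the entries of $W$ and $H$ be scaled Bernoulli variables with fixed densities $p$ and $p'$. If $p+p'<1$, then $O(r)$ rows and columns give uniqueness. If $p+p'>1$, Example 1 shows that uniqueness fails until $\max(n,m)$ is exponential in $r$.

For instance, $p=0.9$ and $p'=0.05$ give uniqueness at linear size. At that size $W$ is not sufficiently scattered, since $Q=2J/r-I$ gives a second NMF of $WW^T$.

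The term $r\tau$ in (9) could mean merely that each component moves by $\tau$. The next theorem shows that these small freedoms can instead be collected and spent on a few components.

**Theorem 3.** *Assume the random model, $\min(n,m)\ge Cr$, and $L:=\log(nm)\le r^{1/10}$. Let $0<\tau\le c$ satisfy $n\Pr(X\le\tau)\le r/L^6$, and put $\ell=\lfloor r/2\rfloor$.*

*Then w.h.p., for all integers $1\le k\le\ell$ and all $0<t\le1$ with $kt\le c\tau r/L^2$, there is an exact NMF of inner dimension $r$ in which*

$$w'_{\ell+j}\text{ differs from }w_{\ell+j}+t\,w_j\text{ by at most }2\tau\text{ in each entry},\qquad j=1,\dots,k. \tag{11}$$

*One of these factorizations has $\Delta\ge c\tau r/L^2$.*

The proof is in the Appendix.

*Example 3.* Let $X$ and $Y$ be exponential, and let $n=m$ lie between $Cr$ and a fixed power of $r$. Take $\tau$ of order $r/n$ in Theorem 2, and $\tau=r/(nL^6)$ in Theorem 3. Then w.h.p.

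$$\frac{c\,r^2}{n\log^8r}\ \le\ \sup_{W'H'=R,\ r'=r}\Delta(W',H')\ \le\ \frac{C\,r^2}{n}. \tag{12}$$

If $n/r\to\infty$, almost all components of every such NMF are nearly correct. If $n/r^2\to\infty$, all of them are. But for $n\le cr^2/\log^8r$, some exact NMF has a basis vector that is essentially the sum of two true parts.

## 6. Perturbation Analysis with an Overestimated Rank

The entries of $R$ have mean $r$ and standard deviation of order $\sqrt r$. We therefore measure the misfit against $\sqrt{nmr}$, the size of $R$ after its constant background is removed.

**Theorem 4.** *Assume the random model.*

(a) *Suppose that (2) holds. For every $\varepsilon>0$ there is a $\delta>0$ with the following property. If $\min(n,m)\ge r/\delta$, then w.h.p. every nonnegative pair with*

$$r'\le(1+\delta)r,\qquad \|W'H'-R\|_F\le\delta\sqrt{nmr}$$

*satisfies $\Delta(W',H')\le\varepsilon r$.*

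(b) *Suppose that (2) fails. Whenever $\min(n,m)\ge Cr$, w.h.p. there is a nonnegative pair with*

$$r'=r,\qquad \|W'H'-R\|_F\le r^{-1/4}\sqrt{nmr},\qquad \Delta(W',H')\ge cr.$$

In (a), the columns of $W'$ need not lie in the column space of $W$, and $W'$ may be badly conditioned. We need a form of (10) that survives an arbitrary low-rank correction.

**Definition 5.** For $K\ge1$, let $\theta_K(q)$ be the unique solution of

$$\theta=K\,\mathbb E(\xi^Tq-\theta)_+ . \tag{13}$$

This is an expectile of $\xi^Tq$ in the sense of Newey and Powell [22].

**Lemma 3.** *The function $\theta_K$ is nonnegative, positively homogeneous and $K\sigma$-Lipschitz, and $\theta_1(q)\ge c\|q\|$. Under (2), for each $0<\tau\le1/2$ there is an integer $K$, independent of $r$, with $\theta_K\ge f_{\alpha,\tau}$.*

*Proof.* The function $\theta-K\mathbb E(\xi^Tq-\theta)_+$ is nonpositive at zero and has slope at least one. Replacing $q$ by $q'$ changes it by at most $K\sigma\|q-q'\|$. This gives the first assertions. It also shows that $\theta_K(q)\ge y$ whenever $K\mathbb E(\xi^Tq-y)_+\ge y$.

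For $K=1$, Lemma 2(a) verifies this inequality with $y$ a small multiple of $\|q\|$. For $y=f_{\alpha,\tau}(q)$, Lemma 2(b) with $\tau/2$ gives

$$\mathbb E(\xi^Tq-y)_+\ge\tfrac12\kappa\tau\Pr(X\le\tau/2)\,\varphi_\alpha(q).$$

Since $y\le C\varphi_\alpha(q)$, a large $K$ suffices. □

**Definition 6.** A matrix with $n$ rows is *$\gamma$-simple* if it equals $SZ$, where $Z$ is arbitrary and $S$ has at most $3r$ columns and at most $\gamma nr$ nonzero entries.

For $\gamma\le1$, every matrix of rank at most $\gamma r$ is $\gamma$-simple. Put $\eta(\gamma)=\sqrt\gamma\,\log^2(1/\gamma)$.

**Lemma 4.** *Fix $K\ge1$ and $0<\gamma\le1/3$, and let $n\ge8r/\gamma$. Then w.h.p. the following holds for every representation*

$$U=G-\Xi Q+E\ge0$$

*in which $G$ is $\gamma$-simple and $Q$ has at most $2r$ columns. With*

$$\theta_j=\theta_K(q_j),\qquad t_j=\frac1n\sum_i\min\big\{U_{ij},\,(\theta_j-(\Xi Q)_{ij})_+\big\},$$

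*we have*

$$\Big(\sum_j(\theta_j-t_j)_+^2\Big)^{1/2}\le C_K\Big(\eta(\gamma)\|Q\|\sqrt r+\frac{\|E\|_F}{\sqrt n}\Big). \tag{14}$$

*The constant $C_K$ does not depend on $\gamma$.*

The proof is in the Appendix. Note that $t_j$ is at most the mean of column $j$ of $U$.

*Proof of Theorem 4(a).* Suppose that the claim fails for some $\varepsilon$. For each $\delta$, the failure probability then does not tend to zero. Failure is therefore compatible with any finite collection of high-probability events.

A diagonal choice, with zero padding, gives a deterministic sequence of quadruples $(W,H,W',H')$ with $\Delta>\varepsilon r$ and

$$r\to\infty,\quad r=o(\min(n,m)),\quad r\le r'\le r+o(r),\quad \|W'H'-R\|_F=o(\sqrt{nmr}).$$

We can require that, for both $W$ and $H^T$, (7) holds and each of the countably many cases of Lemma 4 used below holds eventually. We will show that $\Delta=o(r)$ along a subsequence.

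*Step 1: normalization.* Scale column $j$ of $W'$ and row $j$ of $H'$ to have the same mean $s_j$. If one of them is zero, set both to zero, which the infimum in (3) permits.

Let $\bar w$ and $\bar h$ be the vectors of column means of $W$ and row means of $H$. By (7), both are within a constant Euclidean distance of $\mathbf 1$. The mean entry of $R$ is thus $\bar w^T\bar h=r+O(\sqrt r)$, while that of $W'H'$ is $\sum_js_j^2$. Hence

$$\sum_js_j^2=r+o(r),\qquad \sum_js_j\le r+o(r). \tag{15}$$

Define the $r'\times r$ matrices $A=H'H^\dagger$ and $B=(W^\dagger W')^T$. Then

$$W'A=W+E_0,\qquad \|E_0\|_F=o(\sqrt{nr}),\qquad \|B^TA-I\|_F=o(\sqrt r). \tag{16}$$

Similarly, $\|H'^TB-H^T\|_F=o(\sqrt{mr})$.

*Step 2: $A$ has few small singular values.* Fix a large constant $T_0$, and let $T_{i+1}=T_i\log^7T_i$. Fix $T=T_i$ and put $\Lambda=\log T$. We claim that eventually fewer than $\ell=\lceil r\Lambda^8/T^2\rceil$ singular values of $A$ are below $1/T$.

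Otherwise, infinitely often there is an $r\times\ell$ matrix $O$ with orthonormal columns and $\|AO\|_F\le\sqrt\ell/T$. Let $z_j$ be the rows of $AO$. By (15),

$$\mu:=\sum_js_j\|z_j\|\le2\sqrt{r\ell}/T.$$

We sparsify $W'$ by Maurey's sampling method [23]. Put $\gamma=\Lambda^2/T^2$ and $k=\gamma r/4$. Delete the entries with $W'_{hj}\|z_j\|=0$, which do not affect $W'AO$. Keep each other entry independently with probability $\min\{1,kW'_{hj}\|z_j\|/\mu\}$, and divide it by that probability. Call the result $S$.

The expected number of nonzero entries is at most $kn$, and $\mathbb E\|(W'-S)AO\|_F^2\le n\mu^2/k$. By Markov's inequality, some outcome has at most $3kn$ nonzero entries and

$$\|(W'-S)AO\|_F^2\le3n\mu^2/k\le48\,n\ell/\Lambda^2 .$$

For large $r$, the matrix $G=JO-SAO$ is $\gamma$-simple. By (16), $0=G-\Xi O+E$, where $E=E_0O-(W'-S)AO$. Apply Lemma 4 with $U=0$ and $K=1$. Since $\eta(\gamma)\sqrt r\le4\sqrt\ell/\Lambda$, we obtain

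$$c\sqrt\ell\le C\sqrt\ell/\Lambda+o(\sqrt r).$$

For large $T_0$ this is impossible, which proves the claim.

*Step 3: a truncated inverse.* Let $Q_i$ be the pseudoinverse of $A$ after the singular values below $1/T_i$ have been set to zero. Then $\|Q_i\|\le T_i$, and $\Pi_i=AQ_i$ is an orthogonal projection. By (16),

$$W'=G_i-\Xi Q_i+E_0Q_i,\qquad G_i=JQ_i+W'(I-\Pi_i).$$

Put $\gamma_i=2T_i^{-2}\log^8T_i$. By Step 2, both $I-\Pi_i$ and $G_i$ eventually have rank at most $\gamma_ir$.

Pass to a subsequence on which $v_i=\lim\|Q_i\|_F^2/r$ exists for every $i$. Orthogonality of singular vectors and Step 2 give

$$\lim\|Q_{i+1}-Q_i\|_F^2/r=v_{i+1}-v_i\le\gamma_iT_{i+1}^2=2\log^{22}T_i .$$

Since $\log T_i=O(i^2)$, the nondecreasing sequence $v_i$ grows at most polynomially in $i$.

Now apply Lemma 4 with

$$U=W',\quad Q=Q_i,\quad G=G_{i+1},\quad E=E_0Q_{i+1}-\Xi(Q_{i+1}-Q_i).$$

As $\eta(\gamma_{i+1})T_i\le C/\log T_i$, this gives

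$$\limsup\frac1r\sum_j(\theta_j-t_j)_+^2\le C_K\Big(\frac1{\log^2T_i}+v_{i+1}-v_i\Big). \tag{17}$$

For $K=1$, we have $c\|q_j\|\le\theta_j\le s_j+(\theta_j-t_j)_+$. So (15) and (17) imply

$$v_i\le C(1+v_{i+1}-v_i).$$

If some $v_i$ exceeded $2C$, the sequence would grow geometrically from then on. It is therefore bounded. Consequently, for every fixed $K$, the right side of (17) tends to zero as $i\to\infty$.

*Step 4: matching the components.* Steps 2 and 3 apply equally to $B$. They give truncated inverses $P_i$ and projections $\Pi_i'=BP_i$. Since $\Pi_i'\Pi_i=P_i^TB^TAQ_i$, (16) yields

$$\|P_i^TQ_i-I\|_F\le2\sqrt{\gamma_ir}+o(\sqrt r).$$

Given $\tau$, choose $K$ by Lemma 3 for both laws, and then choose $i$ large. Let $\tau$ tend to zero sufficiently slowly along the sequence. This produces matrices $Q,P$, with columns $q_j,p_j$, such that

$$\|P^TQ-I\|_F^2=o(r),\qquad \theta_j\ge f_{\alpha,\tau}(q_j),\qquad \sum_j(\theta_j-t_j)_+^2=o(r).$$

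The corresponding bounds hold for $p_j$ with $1/\alpha$.

Discard $o(r)$ indices so that the following hold uniformly for the rest: row $j$ of $P^TQ-I$ has norm $o(1)$, and $\theta_j\le t_j+o(1)\le s_j+o(1)$ for both factors. Apply Lemma 1 after dividing $q_j$, $p_j$ and the bound $s_j+o(1)$ by $(p_j^Tq_j)^{1/2}$. It gives $s_j\ge1-o(1)$. By (15), after discarding $o(r)$ more indices, $s_j=1+o(1)$.

Lemma 1 now puts both $q_j$ and $p_j$ within $o(1)$ of some $e_{l(j)}$, and it follows that $\theta_j=1+o(1)$. The indices $l(j)$ are distinct, because $p_j^Tq_k=o(1)$ for $k\ne j$. After a last removal of $o(r)$ indices, $\bar w_{l(j)}$ and $\bar h_{l(j)}$ are also $1+o(1)$.

By (7), $\|\theta_j\mathbf 1-\Xi q_j-w_{l(j)}\|_1=o(n)$. The mean of the entrywise minimum of $w'_j$ and $w_{l(j)}$ is therefore at least $t_j-o(1)\ge1-o(1)$. The identity $|x-y|=x+y-2\min(x,y)$ gives

$$\|w_j'-w_{l(j)}\|_1/n=o(1).$$

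The same argument matches the rows of $H'$ and $H$. By Step 1, the means of all unmatched components sum to $o(r)$. Thus $\Delta=o(r)$, a contradiction. □

*Proof of Theorem 4(b).* By symmetry, there are two cases. If $X$ is not grounded, take $x=1-\operatorname{ess\,inf}X\in(0,1)$ and $\beta=1$. If $(a-1)(b-1)\le1$, take $x=a-1$ and $\beta=-1$. In both cases

$$W^\circ=xJ+\beta(W-J),\qquad H^\circ=x^{-1}J+\beta(H-J)$$

are nonnegative. Put

$$u_i=(1-\beta/x)\sum_j(W_{ij}-1),\qquad v_k=(1-\beta x)\sum_j(H_{jk}-1).$$

Then $(W^\circ H^\circ)_{ik}=R_{ik}-u_i-v_k$.

Define $W'$ by multiplying row $i$ of $W^\circ$ by $(1+u_i/r)_+$. Define $H'$ by multiplying column $k$ of $H^\circ$ by $(1+v_k/r)_+$. The variables $u_i$, $v_k$ and $R_{ik}-r$ are $O(\sqrt r)$ in every fixed $L^p$ norm, and $|(1+y)_+-1-y|\le y^2$. On expanding the product, the terms $u_i+v_k$ cancel, and what remains of $(W'H'-R)_{ik}$ is $O(1)$ in $L^2$. Markov's inequality gives the stated misfit.

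For all $j,l$ and $\lambda\ge0$, (7) gives

$$\frac{\|\lambda w_j^\circ-w_l\|_1}{n}\ge c\big(|\lambda x-1|+\|\lambda\beta e_j-e_l\|\big)\ge c'(1+\lambda),$$

because $(x,\beta)\ne(1,1)$. Also $\mathbb E\|W'-W^\circ\|_1/n\le C\sqrt r$. Hence w.h.p. all but $o(r)$ columns satisfy $\|w_j'-w_j^\circ\|_1/n\le c'$. Each of these contributes at least $c'$ to (3), under any scaling and matching. □

**Corollary 2.** *Assume the random model and (2). Let $V=R+N$, where $N$ has i.i.d. centered Gaussian entries of variance $\sigma_N^2$. Suppose that*

$$r\to\infty,\qquad r+\sigma_N^2=o(\min(n,m)),\qquad r\le r'\le r+o(r).$$

*Then w.h.p. every global minimizer of $\|V-W'H'\|_F$ over nonnegative pairs of inner dimension $r'$ has $\Delta=o(r)$.*

*Proof.* The matrix $F=W'H'-R$ has rank at most $3r$. Comparison with the true pair gives

$$\|F\|_F^2\le2\operatorname{tr}(N^TF)\le2\sqrt{3r}\,\|N\|\,\|F\|_F .$$

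W.h.p. $\|N\|\le C\sigma_N\sqrt{\max(n,m)}$ [15]. Thus $\|F\|_F=o(\sqrt{nmr})$, and Theorem 4(a) applies. □

## 7. Discussion

Groundedness alone does not give robust uniqueness in high dimensions, because of the photographic negative in Example 1. Theorem 4 shows that in the random model there is no third obstruction. If neither subtracting a background nor taking negatives is possible, then every sufficiently good fit with few surplus components is close to the truth. The uniform law on $[0,1]$, used for both factors, has saturations summing to exactly one and falls under Theorem 4(b).

The noise condition in Corollary 2 is mild. Even with $H$ known, ordinary least squares estimates an entry of $W$ with error of order $\sigma_N/\sqrt m$.

The results have limits. The laws are fixed while $r$ grows, and the proof of Theorem 4(a) gives no explicit dependence of $\delta$ on $\varepsilon$. A logarithmic gap remains in (12). Exact uniqueness on the boundary $1/a+1/b=1$ is not decided here. Theorem 4(b) concerns what nonnegativity and a small relative error can guarantee. It does not rule out recovery from a much closer fit, or by methods that use independence or sparsity. No efficient method for finding a good fit is claimed.

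## 8. Conclusion

For NMF with i.i.d. subexponential factors of large rank, we have obtained:

(i) a necessary and sufficient condition, (2), for approximate recovery of almost all components under a small constant relative error and a slightly overestimated rank;

(ii) exact uniqueness from $O(r)$ rows and columns when (2) holds and both laws have an atom at zero; and

(iii) the order $r^2/n$, up to logarithms, of the ambiguity for exponential factors in the range of Example 3.

The upper bounds all come from the fact that the components share one budget, expressed by (6) and (15).

## Appendix

*Proof of Lemma 2.* We first show that there is a $c_0\in(0,1]$, independent of $r$, such that all unit vectors satisfy

$$\Pr(\xi^Tq\ge c_0)\ge c_0. \tag{A.1}$$

Under the hypotheses of (b), we also show that for each $\zeta>0$ there is a $c_1>0$ such that unit vectors with $d(q)\ge\zeta$ satisfy

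$$\Pr\big(\xi^Tq\ge\varphi_\alpha(q)+c_1\big)\ge c_1. \tag{A.2}$$

If either claim fails, take counterexamples $q^k$ with constants $1/k$. Order their coordinates by decreasing modulus and pad with zeros. Pass to a subsequence converging coordinatewise to some $q\in\ell_2$.

Choose $l_k\to\infty$ so slowly that the first $l_k$ coordinates of $q^k$ converge to $q$ in $\ell_2$. The remaining coordinates have modulus at most $l_k^{-1/2}$. By Lindeberg's theorem, $\xi^Tq^k$ converges in distribution to

$$Z=\sum_iq_i\xi_i+\sigma\sqrt{1-\|q\|^2}\;g,$$

where $g$ is an independent standard Gaussian. This limit has mean zero and variance $\sigma^2$, so $\Pr(Z>0)>0$. The portmanteau theorem contradicts the failure of (A.1).

For (A.2), it suffices to show that $\operatorname{ess\,sup}Z>\limsup\varphi_\alpha(q^k)$. If $\|q\|<1$, then $Z$ is unbounded above. If $\|q\|=1$, then $q^k\to q$ in $\ell_2$ and $d(q)\ge\zeta$. Groundedness gives

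$$\operatorname{ess\,sup}Z\ge\|q_+\|_1+(a-1)\|q_-\|_1>\varphi_\alpha(q),$$

with the convention $\infty\cdot0=0$. The first inequality holds because finitely many terms can be near their suprema while the independent centered remainder is nonnegative. The second is strict because $q$ has either a negative coordinate or two positive ones. This proves (A.2).

By (A.1) and (T2), w.h.p. every $q$ has at least $c_0n/2$ entries of $\Xi q$ that are at least $c_0\|q\|$, and as many that are at most $-c_0\|q\|$. Hence $\|y\mathbf 1-\Xi q\|_1/n\ge c\|q\|$. By (T1), this quantity is also at least $|y|-C\|q\|$, and the upper bound in (7) holds. This proves (a).

For (b), take $\zeta=c_0/(2\max(1,\alpha^2))$. Vectors with $d(q)\ge\zeta\|q\|$ are covered by (A.2) and (T2). Every other vector is a positive multiple of $q=e_j+z$, where $z_j=0$ and $\|z\|=d(q)\le2\zeta$. For this vector, $\varphi_\alpha(q)\le1+c_0\|z\|/2$.

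The events $\xi_j\ge1-\tau$ and $\xi^Tz\ge c_0\|z\|$ are independent. Their intersection has probability at least $c_0\pi$, and on it

$$\xi^Tq\ge(1-\tau)\varphi_\alpha(q)+\tfrac12c_0\,d(q).$$

For the count, w.h.p. each set $\{i:W_{ij}\le\tau\}$ has at least $\pi n/2$ elements. Condition on column $j$ and apply (T2) to the other coordinates of these rows. At least $c_0\pi n/4$ of them satisfy $\xi^Tz\ge c_0\|z\|$, simultaneously for all $z$. The total failure probability is at most $Cre^{-c\pi n}$, which tends to zero. □

*Proof of Lemma 4.* The case $Q=0$ is trivial. By homogeneity and padding, assume that $\|Q\|=1$ and that $Q$ has $2r$ columns. Put $\lambda=\log(1/\gamma)$.

For a set $\mathcal M$ of matrix positions and a nonnegative unit vector $\omega$, define

$$\psi_{ij}=\begin{cases}K\big((\Xi Q)_{ij}-\theta_j\big)_+,&(i,j)\in\mathcal M,\\ \theta_j-(\Xi Q)_{ij},&(i,j)\notin\mathcal M,\end{cases}\qquad \Phi=\frac1n\sum_{i,j}\omega_j\psi_{ij}.$$

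For fixed $(\mathcal M,Q,\omega)$, equation (13) gives $\mathbb E\Phi=\sum_j\omega_j\theta_j$. As a function of $W$, $\Phi$ is convex and $K/\sqrt n$-Lipschitz in the Frobenius norm.

Truncate the entries of $W$ at a level $C\lambda$ for which $\mathbb E(X-C\lambda)_+^2\le\gamma$. By the law of large numbers, w.h.p. this moves $W$ by at most $\sqrt{2\gamma nr}$ in Frobenius norm. It therefore changes every $\Phi$, and every $\mathbb E\Phi$, by at most $K\sqrt{2\gamma r}$. By (T3), the truncated $\Phi$ falls below its mean by more than $C_1K\lambda^{3/2}\sqrt{\gamma r}$ with probability at most

$$C\exp(-cC_1^2\gamma\lambda nr). \tag{A.3}$$

We only need sets of the form $\mathcal M=\{(i,j):G_{ij}\le\theta_j\}$, with $G=SZ$ a $\gamma$-simple matrix. The support of $S$ is contained in one of at most $(C/\gamma)^{\gamma nr}$ sets of size $\lfloor\gamma nr\rfloor$. Fix such a set. The $2nr$ expressions $(SZ)_{ij}-\theta_j$ are polynomials of degree at most two in the entries of $S$, $Z$ and $\theta$. The number of variables lies between $\gamma nr$ and $\gamma nr+8r^2\le2\gamma nr$. By (T4), there are at most $\exp(C\gamma\lambda nr)$ sets $\mathcal M$ in total.

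The same bound covers the size of a $\gamma$-net for $(Q,\omega)$, with the operator norm used for $Q$. Passing to the nearest net point, with $\mathcal M$ fixed, changes $\Phi$ by at most $C_K\gamma\sqrt r$. This follows from Lemma 3 and $\|\Xi\|_F\le C\sqrt{nr}$. For large $C_1$, a union bound in (A.3) shows that w.h.p.

$$\Phi\ge\sum_j\omega_j\theta_j-C_K\eta(\gamma)\sqrt r \tag{A.4}$$

for all these sets $\mathcal M$ and all $Q,\omega$.

Now take a representation as in the lemma, with its set $\mathcal M$. On $\mathcal M$, the inequality $U_{ij}\ge0$ gives $\psi_{ij}\le K|E_{ij}|$. Off $\mathcal M$, we have both $\psi_{ij}\le U_{ij}+|E_{ij}|$ and $\psi_{ij}\le(\theta_j-(\Xi Q)_{ij})_+$. Hence

$$\Phi\le\sum_j\omega_jt_j+K\|E\|_F/\sqrt n.$$

Combining this with (A.4) and maximizing over $\omega$ proves (14). □

*Proof of Theorem 3.* Let $W_1,W_2$ be the first two blocks of $\ell$ columns of $W$, and let $H_1,H_2$ be the corresponding blocks of rows of $H$. For every $B$, the replacements

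$$W_2'=W_2+W_1B,\qquad H_1'=H_1-BH_2 \tag{A.5}$$

preserve the product.

W.h.p. all entries of $W$ and $H$ are at most $M=CL$. Hoeffding's inequality, after truncation at $M$, gives two further facts w.h.p. The row means of $W_1$ and the column means of $H_2$ lie in $[1/2,2]$. Also $\ell^{-1}\sum_{l\le\ell}W_{il}(W_{il}-1)=\sigma^2+o(1)$, uniformly in $i$.

Put $\pi=\Pr(X\le\tau)$, which is $o(1)$. Let $Z_{ij}=1-\pi$ if $(W_2)_{ij}\le\tau$, and $Z_{ij}=-\pi$ otherwise. By (T5) and the hypotheses, w.h.p. $\|Z\|\le C\sqrt r\,L^{-5/2}$. We lift the small entries of $W_2$ with the outer-product rule of associative memories [24]:

$$B_0=\frac{\tau}{\sigma^2\ell}(W_1-J)^TZ .$$

Then

$$(W_1B_0)_{ij}=\frac{\tau}{\sigma^2\ell}\sum_{h}\sum_{l\le\ell}Z_{hj}W_{il}(W_{hl}-1).$$

The terms with $h=i$ sum to $\tau Z_{ij}+o(\tau)$. Given $Z$ and row $i$ of $W_1$, the rest of the double sum is a linear combination of independent copies of $X-1$. Its coefficient norm is at most $\|Z\|M\sqrt\ell$. By (T5) and a union bound, its contribution is $O(\tau L^{-1/2})=o(\tau)$, uniformly in $i,j$. Conditioning on $Z$ and $H_2$ gives the same bound for every entry of $B_0H_2$. Thus, entrywise,

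$$W_1B_0=\tau Z+o(\tau),\qquad W_2+W_1B_0\ge\tau-o(\tau),\qquad B_0H_2=o(\tau).$$

In (A.5), take

$$B=B_0-\frac{\tau}{8\ell}J+t\sum_{j\le k}e_j\Big(e_j-\frac{2M}{\ell}\mathbf 1\Big)^T .$$

The second term lowers $W_2'$ by at most $\tau/4$ and raises $H_1'$ by at least $\tau/16$. The third term does not lower $H_1'$, since $2M$ times a column mean of $H_2$ is at least $M$. It adds $tw_j$ to column $j\le k$ of $W_2'$, and subtracts at most $2M^2kt/\ell\le\tau/2$ from every entry. Both factors are therefore nonnegative, and (11) holds.

By (7) and (11), for $j\le k$, every $l$ and every $\lambda\ge0$,

$$\frac{\|\lambda w'_{\ell+j}-w_l\|_1}{n}\ge c\|\lambda(e_{\ell+j}+te_j)-e_l\|-2\lambda\tau\ge c't(1+\lambda)-2\lambda\tau .$$

Hence $\Delta\ge c'kt$ whenever $t\ge2\tau/c'$. Put $x=c\tau r/L^2$, and choose $t=\min(1,x)$ and $k=\max(1,\lfloor x\rfloor)$. For large $r$ and $\tau\le c'/2$, this $t$ is large enough, and $x/2\le kt\le x$. □
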